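# Regret Below the Gaussian Width in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wagenmaker, Katz-Samuels and Jamieson bounded the regret of a stochastic linear bandit by roughly $\sqrt{\bar\gamma T}\log^2T$, where $\bar\gamma$ is a squared Gaussian width of the action set. We improve this theorem in two ways. First, for every action set, with bandit or semi-bandit feedback, we remove all logarithmic factors in $T$ and reduce the start-up cost to $O(d\Delta_{\max})$. Second, when the action set is written as a union of ellipsoids of dimension at most $m$, we replace the squared width by its geometric mean with a smaller quantity, the squared *transversal width*, at an additive cost of $m\sqrt T$. The gain can be polynomial in the dimension. A lower bound for block-sparse actions shows that the geometric mean is optimal up to logarithmic factors.

## 1 INTRODUCTION

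In a stochastic linear bandit, a learner repeatedly selects an arm $x_t$ from a known set $\mathcal X\subset\mathbb R^d$ and earns a reward with mean $x_t^\top\theta_*$, where $\theta_*$ is unknown. Classical regret bounds see $\mathcal X$ only through its dimension or cardinality. Wagenmaker et al. (2021, Theorem 1) made the bound depend on its geometry. With probability $1-\delta$, their algorithm RegretMED has regret of order

$$\Delta_{\max}\ell^2n_{\mathfrak f}+\ell\sqrt{\big(\bar\gamma\ell^2+d\log(\ell/\delta)\big)T},\qquad \ell=O(\log T).\tag{1}$$

Here $\bar\gamma$ is the largest squared Gaussian width of a set of near-optimal arms. The factor $n_{\mathfrak f}$ has order $d^2$ under bandit feedback and $d$ under semi-bandit feedback.

This bound loses in two places. The factors of $\ell$ keep it from being sharp even on a Euclidean ball. More fundamentally, $\bar\gamma$ is the cost of estimating every near-optimal arm. A learner may be able to decide which *region* of $\mathcal X$ contains a good arm long before it could locate that arm. Maiti et al. (2026) exploited this in pure exploration. Doing so for regret is harder, because comparing regions means pulling arms that are much worse than the differences being measured.

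We address both losses. Our contributions are as follows.

- For every compact action set and both types of feedback, we obtain regret $O\big(d\Delta_{\max}+\sqrt{(\bar\gamma+d\log(2/\delta))T}\big)$, with the same $\bar\gamma$ as in (1). The gap-dependent bound improves in the same way (Theorem 1).
- For any representation of $\mathcal X$ as a union of ellipsoids, we bound the regret by a geometric mean of the Gaussian and transversal widths. The algorithm needs to know neither (Theorem 2).
- For $M$ arbitrary, possibly overlapping ellipsoids of dimension $m\ge\log M$, this gives regret $\tilde O\big((d^{1/2}(m\log M)^{1/4}+m)\sqrt T\big)$. On such sets (1) can be of order $\sqrt{dmT}$ or larger.
- We prove a matching lower bound for block-sparse actions, which determines their minimax regret up to logarithmic factors (Theorem 3).

## 2 PRELIMINARIES

The set $\mathcal X$ is compact. Under *bandit feedback*, pulling $x$ reveals $x^\top\theta_*$ plus noise. Under *semi-bandit feedback*, $\mathcal X\subseteq\{0,1\}^d$, and pulling $x$ reveals $\theta_{*,i}$ plus noise for each $i$ with $x_i=1$. All noise variables are independent $\mathcal N(0,1)$. Write

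$$v_*=\max_{x\in\mathcal X}x^\top\theta_*,\quad \Delta_x=v_*-x^\top\theta_*,\quad \mathcal X_\epsilon=\{x\in\mathcal X:\Delta_x\le\epsilon\},\quad \mathcal R_T=\sum_{t\le T}\Delta_{x_t}.$$

Let $\Delta_{\max}$ be the largest gap and $\Delta_{\min}$ the infimum of the positive gaps. The learner knows $T$ and a positive bound $D\ge\Delta_{\max}$; RegretMED takes $\Delta_{\max}$ itself as input. For integers $j$, put $\epsilon_j=D2^{-j}$. Throughout, $\delta\in(0,1/2]$, the letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide polylogarithmic factors in $d$, $T$ and $1/\delta$.

An *allocation* is a finitely supported function $\tau:\mathcal X\to[0,\infty)$, with total mass $|\tau|$. The allocations of mass one supported on $Y$ form $\triangle_Y$. Let $M_x=xx^\top$ under bandit feedback and $M_x=\operatorname{diag}(x)$ under semi-bandit feedback, and set $A(\tau)=\sum_x\tau_xM_x$. With $g\sim\mathcal N(0,I_d)$, define

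$$w(Y,A)=\mathbb E\sup_{y\in Y}y^\top A^{-1/2}g,\qquad \sigma(Y,A)=\sup_{y\in Y}\|y\|_{A^{-1}}.$$

Inverses are taken on the range of $A$. Both quantities are infinite if $Y$ is not contained in that range, and zero if $Y$ is empty. Each estimate $\hat\theta$ below is the least squares estimate from one fresh allocation.

## 3 MOTIVATING EXAMPLE

Split $\mathbb R^d$ into $N$ blocks of size $b$, and let $1\le k\le N$. The *block-sparse* action set is

$$\mathcal X=\{x:\ \|x\|_2\le1,\ \text{at most $k$ blocks of $x$ are nonzero}\}.\tag{2}$$

Write $V(\theta)=\max_{x\in\mathcal X}x^\top\theta$. We consider parameters with $V(\theta_*)\le1$, so that $\theta_*\in[-1,1]^d$ and $\Delta_{\max}\le2$.

**Proposition 1.** *There is an absolute constant $b_0$ such that, for $b\ge b_0$ and $T\ge4kNb^{5/2}$, the minimax expected regret on (2) is*
$$\tilde\Theta\Big(\big(\sqrt{kN}\,b^{3/4}+kb\big)\sqrt T\Big).$$
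*In contrast, $\sqrt{\bar\gamma T}\ge c\sqrt{kN}\,b\sqrt T$ for every $\theta_*$. Both statements also hold for any finite $T^{-2}$-net contained in $\mathcal X$.*

For $k=1$ and $N\asymp\sqrt b$, the true rate is $\tilde\Theta(d^{2/3}\sqrt T)$, whereas (1) is at least of order $d^{5/6}\sqrt T$.

For intuition, suppose that a block has norm $r$ and that its coordinates are known up to noise of size $\sigma\le r/\sqrt b$. The empirically best arm in the block then loses about $b\sigma^2/r$. The inner product of two independent estimates, however, determines $r$ to within about $\sigma$. This is up to $\sqrt b$ times more accurate, so blocks can be compared while their best arms are still poorly known.

## 4 EXPERIMENTAL DESIGN FOR COMPARING REGIONS

### 4.1 Transversal Width

The complexity in (1) is
$$\bar\gamma=\sup_{\epsilon>0}\gamma(\mathcal X_\epsilon),\qquad \gamma(Y)=\inf_{\lambda\in\triangle_Y}w(Y,A(\lambda))^2.$$

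A *cover of dimension $m\le d$* is a family $\mathcal E=(E_s)_{s\in S}$ of ellipsoids
$$E_s=\{c_s+B_su:\|u\|_2\le1\},\qquad B_s\in\mathbb R^{d\times d},\quad \operatorname{rank}B_s\le m,$$
whose union is $\mathcal X$. Every action set has the *point cover*, for which $m=0$. A *transversal* of $Y\subseteq\mathcal X$ is a set obtained by choosing at most one point from each $E_s\cap Y$. Define
$$w_{\mathcal E}(Y,A)=\sup_{Z\text{ a transversal of }Y}w(Z,A),\qquad \beta(Y)=\inf_{\lambda\in\triangle_Y}w_{\mathcal E}(Y,A(\lambda))^2.$$
The transversal is chosen before the noise is drawn, which is why $\beta$ can be much smaller than $\gamma$.

Let $\mathcal X_\epsilon^\circ$ be the union of the ellipsoids of $\mathcal E$ that lie entirely in $\mathcal X_\epsilon$. Let $\bar\gamma_{\mathcal E}$ and $\bar\beta_{\mathcal E}$ be the suprema of $\gamma(Y)$ and $\beta(Y)$ over the nonempty sets $Y$ of the form $\mathcal X_\epsilon$ or $\mathcal X^\circ_\epsilon$.

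**Proposition 2.** *Every cover satisfies $\bar\beta_{\mathcal E}\le\bar\gamma_{\mathcal E}\le2d^2$. For the point cover, $\bar\beta_{\mathcal E}=\bar\gamma_{\mathcal E}=\bar\gamma$. For a cover by $M$ ellipsoids,*
$$\bar\beta_{\mathcal E}\le4d\log M,\qquad \bar\gamma_{\mathcal E}\le4d(m+1+2\log M).$$

### 4.2 Algorithm Overview

All exploration uses one design problem. For $Y\subseteq Z$ and $p\le1/2$, let $\mathrm{DESIGN}(Y,Z,\omega,\nu,p)$ be an integer allocation on $Z$ of least mass whose matrix $A$ satisfies

$$w(Y,A)+\sigma(Y,A)\sqrt{2\log(2/p)}<\omega,\qquad w_{\mathcal E}(Y,A)+\sigma(Y,A)\sqrt{2\log(2/p)}<\nu.\tag{3}$$

Setting $\nu=\infty$ drops the second constraint. Our first algorithm is phased elimination, except that it may pull arms from the *previous* active set.

> **Algorithm 1: Lagged elimination.** Input: $D$, a last level $J$, and $\delta_1,\dots,\delta_{J-1}$.
>
> 1. Set $\mathcal A_j=\mathcal X$ for all integers $j\le1$.
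> 2. For $j=1,\dots,J-1$, pull $\mathrm{DESIGN}(\mathcal A_j,\mathcal A_{j-1},\epsilon_j/8,\infty,\delta_j)$, compute $\hat\theta$, and set
> $$\mathcal A_{j+1}=\Big\{x\in\mathcal A_j:\max_{x'\in\mathcal A_j}(x'-x)^\top\hat\theta\le3\epsilon_j/4\Big\}.$$
> 3. Pull any arm of $\mathcal A_J$ until time $T$.

To compare ellipsoids, we estimate their values $v_s=\max_{x\in E_s}x^\top\theta_*$. Given independent estimates $\hat\theta$ and $\hat\theta'$, let $y_s$ maximize $x^\top\hat\theta$ over $E_s$, and put

$$\hat v_s=c_s^\top\hat\theta+\sqrt{\|B_s^\top\hat\theta\|_2\,\big(y_s^\top\hat\theta'-c_s^\top\hat\theta\big)_+}.\tag{4}$$

Measured from the center, this is the geometric mean of the in-sample and held-out rewards of $y_s$.

The next routine looks for an $\epsilon$-optimal ellipsoid while eliminating individual arms only down to accuracy $\rho\epsilon$. For $F\subseteq S$, write $E(F)=\bigcup_{s\in F}E_s$.

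> **Algorithm 2: $\mathrm{TRIAL}(n,q,p)$.** Put $\epsilon=\epsilon_n$, $\rho=2^q$, $\ell=\max(n-q,0)$ and $c_0=2^{-12}$. The instruction $\mathrm{MEASURE}(Y,Z,\eta)$ pulls
> $$\mathrm{DESIGN}\big(Y,\ Z,\ c_0\sqrt{\rho\epsilon\eta},\ c_0\sqrt{\epsilon\eta/\rho},\ p/(8q+16)\big)$$
> twice, giving $\hat\theta$ and $\hat\theta'$.
>
> 1. Run steps 1–2 of Algorithm 1 with $J=\ell$ and $\delta_j=p2^{j-\ell-1}$.
> 2. Set $S_0=\{s:E_s\cap\mathcal A_\ell\ne\emptyset\}$, and $F_j=\{s:E_s\subseteq\mathcal A_j\}$ for $j=\ell-1,\ell$.
> 3. Run $\mathrm{MEASURE}(\mathcal A_{\ell-2},\mathcal A_{\ell-3},\epsilon_\ell)$ and compute $\hat v_s$ for $s\in S_0$.
> 4. For $j=\ell,\dots,n$, run $\mathrm{MEASURE}(E(F_j),E(F_{j-1}),\epsilon_j)$ and overwrite $\hat v_s$ for $s\in F_j$. Then set $\hat v_*=\sup_{s\in S_0}\hat v_s$ and
> $$F_{j+1}=\{s\in F_j:\hat v_*+\hat v_s-2c_s^\top\hat\theta\le3\epsilon_j/4\}.$$
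> 5. Return any $\hat s\in S_0$ with $\hat v_{\hat s}\ge\hat v_*-\epsilon/4$.
>
> A pull made at level $j$ is *charged* $16\epsilon_j$. Step 3 counts as level $\ell$.

The learner can compute the charge of a design before pulling it. This lets it search for the right $\epsilon$ and $\rho$.

> **Algorithm 3.** Input: $\mathcal E,D,T,\delta$. For $i=0,1,\dots$, until an ellipsoid is selected:
>
> 1. Set $W_i=2^i(dD+\sqrt{dT})$. If $W_i\ge TD$, select any ellipsoid.
> 2. Otherwise, let $n\ge1$ be least with $\epsilon_n\le W_i/T$. For $q=0,\dots,d$, run $\mathrm{TRIAL}(n,q,p)$ with $p=\delta/(8(i+1)^2(q+1)^2)$. Abandon a trial before its total charge exceeds $W_i/(q+1)^2$. If a trial finishes, select its output.
>
> Then run Algorithm 1 on the selected ellipsoid, within its linear span, tuned as in Theorem 1(a) with confidence $\delta/2$. If the ellipsoid is a point, keep pulling it.

Every algorithm stops after $T$ pulls.

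**Main ideas.** The lag places a true level set between the arms being estimated and the arms that may be pulled. Each epoch can therefore be compared with one optimal design, where RegretMED's analysis mixes designs over all levels. For ellipsoids, the error of (4) is governed by the *product* of the uniform error $\omega$ and the transversal error $\nu$. This product is the source of the geometric mean. The estimator is least accurate on ellipsoids where the reward is nearly constant. Those that are near-optimal are cheap to explore, so step 4 measures them again.

### 4.3 Main Regret Bounds

**Theorem 1.** *Consider any compact $\mathcal X$ and either type of feedback. Run Algorithm 1 with $J\ge1$ least such that $\epsilon_J\le\sqrt{d/T}$.*

*(a) Take $\delta_j=\frac\delta4\big(j^{-2}+(J-j)^{-2}\big)$. With probability at least $1-\delta$,*
$$\mathcal R_T\le C\Big(dD+\sqrt{\big(\bar\gamma+d\log(2/\delta)\big)T}\Big).$$
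*If $\Delta_{\min}>0$, then on the same event, with $\ell_*=\log_2(4D/\Delta_{\min})$,*
$$\mathcal R_T\le C\Big(dD+\frac{\bar\gamma+d\log(\ell_*/\delta)}{\Delta_{\min}}\Big).$$

*(b) Take $\delta_j=4^{j-J}$. Then $\mathbb E\mathcal R_T\le C\big(dD+\sqrt{(\bar\gamma+d)T}\big)$.*

With $D=\Delta_{\max}$, part (a) strengthens both statements of Theorem 1 of Wagenmaker et al. (2021). The rate $\sqrt{\bar\gamma T}$ cannot be improved as a function of $\bar\gamma$ alone: on the unit ball $\bar\gamma\le2d^2$, and the regret is $\Omega(d\sqrt T)$. Our main result goes further by using the second width.

**Theorem 2.** *Let $\mathcal E$ be any cover of dimension $m$, and put*
$$\Gamma=\bar\gamma_{\mathcal E}+d\log(2/\delta),\qquad \Lambda=\bar\beta_{\mathcal E}+d\log(2/\delta).$$
*With probability at least $1-\delta$, Algorithm 3 satisfies*
$$\mathcal R_T\le C\min_{q\in\{0,\dots,d\}}(q+1)^2\Big(dD+\sqrt{(2^{-q}\Gamma+2^q\Lambda)T}\Big)+Cm\sqrt T.$$
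*In particular,*
$$\mathcal R_T\le C\log^2(e\Gamma/\Lambda)\Big(dD+(\Gamma\Lambda)^{1/4}\sqrt T\Big)+Cm\sqrt T.$$

The logarithm depends only on the ratio being gained. For the point cover it equals one, and we recover the first bound of Theorem 1. Proposition 2 and the choice $q=\lfloor\log_4(1+m/L)\rfloor$ give the following.

**Corollary 1.** *Let $\mathcal X$ be a union of $M$ ellipsoids of dimension at most $m$, and let $L=\log(2M/\delta)$. With probability at least $1-\delta$,*
$$\mathcal R_T\le C\log^2(m+2)\Big(dD+\sqrt{d\big(\sqrt{mL}+L\big)T}\Big)+Cm\sqrt T.$$

Theorems 1 and 2 are proved in Appendices B and C.

### 4.4 Lower Bound

**Theorem 3.** *Let $\mathcal X$ be the set (2), with $b\ge b_0$ and $T\ge4kNb^{5/2}$. For every policy there is a $\theta_*$ with $V(\theta_*)\le1$ and*
$$\mathbb E\mathcal R_T\ge c\big(\sqrt{kN}\,b^{3/4}+kb\big)\sqrt T.$$

The proof is in Appendix D. For $k=1$ and $N=b$ we have $\Gamma=\tilde O(b^3)$, $\Lambda=\tilde O(b^2)$ and $m=b$, while the regret is $\Omega(b^{5/4}\sqrt T)$. Hence $(\Gamma\Lambda)^{1/4}$ in Theorem 2 cannot be replaced by $\Gamma^a\Lambda^{1/2-a}$ for any $0\le a<1/4$.

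## 5 DISCUSSION AND PRIOR ART

| Setting | Wagenmaker et al., Theorem 1 | This paper |
|---|---|---|
| Any set, minimax term | $\sqrt{\bar\gamma T}\log^2T$ | $\sqrt{\bar\gamma T}$ |
| Any set, gap-dependent term | $\bar\gamma\ell_*^2/\Delta_{\min}$ | $\bar\gamma/\Delta_{\min}$ |
| Start-up cost, bandit feedback | $d^2\Delta_{\max}\log^2T$ | $d\Delta_{\max}$ |
| $M$ ellipsoids, $m\ge\log M$ | $\tilde O(\sqrt{dmT})$ | $\tilde O\big((d^{1/2}(m\log M)^{1/4}+m)\sqrt T\big)$ |
| Block-sparse actions | $\tilde O(\sqrt{kN}\,b\sqrt T)$ | $\tilde\Theta\big((\sqrt{kN}\,b^{3/4}+kb)\sqrt T\big)$ |

*Table 1: Regret guarantees, with confidence terms omitted.*

**Gaussian Width in Bandits:** Katz-Samuels et al. (2020) introduced width-based designs for pure exploration, and Wagenmaker et al. (2021) brought them to regret. The first constraint in (3) comes from these works. Appendix A of the latter paper also analyzes an elimination algorithm with fewer logarithms than (1). Its bound uses a complexity at least as large as $\bar\gamma$, defined by a supremum over arbitrary subsets containing the optimal arm.

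**Regret Without Logarithms:** Zhang et al. (2025) obtained the minimax rate on a single ellipsoid. Wang (2026) and Gopalan (2026) obtained $O(d\sqrt T)$ regret on arbitrary compact sets, the latter with one linear optimization per round. The confidence schedule in Theorem 1(b), and the idea of charging a failure at the scale of the current active set, are Wang's. Since $\bar\gamma\le2d^2$, Theorem 1(b) recovers the $d\sqrt T$ rate and improves it on sets of smaller width.

**Value Estimation and Pure Exploration:** The closest work to Theorem 2 is Maiti et al. (2026). They showed that Gaussian width characterizes non-adaptive identification of an $\epsilon$-optimal arm. They also showed that on (2) with $k=1$, estimating block norms reduces the sample complexity to $\tilde O((Nb+b^2)/\epsilon^2)$. We take from them the idea of comparing regions by their values, which is related to Kong et al. (2020). Debiasing a quadratic functional with independent samples is classical (Bickel and Ritov, 1988). Theorem 3 shows that the identification rate does not transfer to regret: $Nb$ must become $Nb^{3/2}$.

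**Scope:** The polynomial gain requires nontrivial ellipsoids, or fine discretizations of them. A subset of $\{0,1\}^d$ can be covered only by points, so for semi-bandit feedback our improvement is that of Theorem 1. Our guarantees are statistical, like the theorem they improve. We do not claim the oracle efficiency, or the advantage over optimism, that Wagenmaker et al. establish in separate results.

## References

- P. Bickel and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*.
- M. de Carli Silva, N. Harvey and C. Sato (2016). Sparse sums of positive semidefinite matrices. *ACM Transactions on Algorithms*.
- A. Gopalan (2026). Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
- J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson (2020). An empirical process approach to the union bound. arXiv:2006.11685.
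- W. Kong, G. Valiant and E. Brunskill (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.
- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- A. Maiti, Y. Xu and K. Jamieson (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
- A. Wagenmaker, J. Katz-Samuels and K. Jamieson (2021). Experimental design for regret minimization in linear bandits. *AISTATS*. arXiv:2011.00576.
- K. Wang (2026). Arm elimination is optimal for linear bandits. arXiv:2612.23457.
- R. Zhang, H. Hadiji and R. Combes (2025). Linear bandits on ellipsoids: minimax optimal algorithms. *COLT*.

## A Design and Width Results

We use four known facts.

**(F1) Monotonicity.** The quantities $w$, $w_{\mathcal E}$ and $\sigma$ increase with $Y$ and decrease with $A$ in the semidefinite order, by the Sudakov–Fernique inequality. Replacing $A$ by $tA$ divides them by $\sqrt t$.

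**(F2) Concentration.** For a fixed integer allocation with matrix $A$ and a fixed bounded set $Y$, the Tsirelson–Ibragimov–Sudakov inequality gives, with probability at least $1-p$,
$$\sup_{y\in Y}|y^\top(\hat\theta-\theta_*)|\le w(Y,A)+\sigma(Y,A)\sqrt{2\log(2/p)}.$$

**(F3) Optimal design.** Every nonempty $Y\subseteq\mathcal X$ has a $\lambda\in\triangle_Y$ with $\sigma(Y,A(\lambda))^2\le2d$. For compact $Y$ the bound is $d$. This is the Kiefer–Wolfowitz theorem under bandit feedback (Lattimore and Szepesvári, 2020, Theorem 21.1), and its analogue under semi-bandit feedback (Wagenmaker et al., 2021, Appendix F). For other $Y$, approximate the support of a design on the closure.

**(F4) Sparsification.** Given finitely many positive semidefinite $d\times d$ matrices $P_i$ with sum $P$, there are weights $a_i\ge0$, at most $Cd$ of them nonzero, with $P\preceq\sum_ia_iP_i\preceq2P$ (de Carli Silva et al., 2016).

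When $\mathcal X$ is infinite, we round each estimate to a rational vector, changing all predicted rewards by less than the slack in (3). The error bounds $\omega$ and $\nu$ are preserved. Only countably many active sets can then occur, so all choices are measurable.

**Lemma 1.** *If $\emptyset\ne Y\subseteq Y'\subseteq Z$, then $\mathrm{DESIGN}(Y,Z,\omega,\nu,p)$ exists and has mass at most*
$$C\Big(d+\frac{\gamma(Y')+d\log(2/p)}{\omega^2}+\frac{\beta(Y')+d\log(2/p)}{\nu^2}\Big).$$
*If $Y$ is empty, its mass is zero.*

*Proof.* By the definitions and (F3), choose $\lambda_1,\lambda_2,\lambda_3\in\triangle_{Y'}$ with
$$w(Y',A(\lambda_1))^2\le\gamma(Y')+d,\quad w_{\mathcal E}(Y',A(\lambda_2))^2\le\beta(Y')+d,\quad \sigma(Y',A(\lambda_3))^2\le2d.$$
By (F1), the allocation
$$\tau=\frac{9(\gamma(Y')+d)}{\omega^2}\lambda_1+\frac{9(\beta(Y')+d)}{\nu^2}\lambda_2+\frac{36d\log(2/p)}{\min(\omega,\nu)^2}\lambda_3$$
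makes each summand in (3) at most a third of the corresponding right side.

Apply (F4) to the block-diagonal matrices $\tau_x\operatorname{diag}(M_x,1)$ and round the resulting allocation up. This gives an integer allocation $\tau'$ on $Y'\subseteq Z$ with $A(\tau')\succeq A(\tau)$ and $|\tau'|\le2|\tau|+Cd$. ∎

*Proof of Proposition 2.* A transversal of $Y$ is a subset of $Y$, so $\beta(Y)\le\gamma(Y)$. For the point cover, $Y$ is itself a transversal and $\mathcal X_\epsilon^\circ=\mathcal X_\epsilon$.

Now take $A=A(\lambda)$ from (F3). Then $w(Y,A)\le\sqrt{2d}\,\mathbb E\|g\|_2\le\sqrt2\,d$. A transversal has at most $M$ points, so its width is at most $\sqrt{2d}\sqrt{2\log M}$.

Finally, let $P_s$ project onto the span of $A^{-1/2}(Y\cap E_s)$, which has dimension at most $m+1$. By Gaussian concentration,
$$w(Y,A)\le\sqrt{2d}\;\mathbb E\max_s\|P_sg\|_2\le\sqrt{2d}\big(\sqrt{m+1}+\sqrt{2\log M}\big).\qquad∎$$

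## B Lagged Elimination

We analyze uninterrupted runs. The actual pulls form a prefix of such a run.

Call epoch $j$ *successful* if $\sup_{x\in\mathcal A_j}|x^\top(\hat\theta-\theta_*)|\le\epsilon_j/8$. By (F2), this has conditional probability at least $1-\delta_j$.

**Lemma 2.** *If all epochs before $j$ succeed, then*
$$\mathcal X_{\epsilon_j}\subseteq\mathcal A_j\subseteq\mathcal X_{2\epsilon_j}\subseteq\mathcal A_{j-1}\subseteq\mathcal X_{4\epsilon_j}.\tag{5}$$
*In that case, epoch $j$ uses at most $C\big(d+(\bar\gamma+d\log(2/\delta_j))/\epsilon_j^2\big)$ pulls.*

*Proof.* For $j\le1$, (5) holds because $D\ge\Delta_{\max}$. Suppose that (5) holds at $j$ and that epoch $j$ succeeds. Since $\mathcal A_j$ contains an optimal arm, every empirical gap on $\mathcal A_j$ is within $\epsilon_j/4$ of the true gap. The threshold $3\epsilon_j/4$ therefore keeps all of $\mathcal X_{\epsilon_j/2}$ and nothing outside $\mathcal X_{\epsilon_j}$. This gives (5) at $j+1$.

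For the number of pulls, apply Lemma 1 with $Y'=\mathcal X_{2\epsilon_j}$. ∎

*Proof of Theorem 1.* In part (a), $\sum_j\delta_j\le\delta$, so we may assume that all epochs succeed. By Lemma 2, epoch $j$ contributes at most
$$C\min\Big\{T\epsilon_j,\ d\epsilon_j+\frac{\bar\gamma+d\log(2/\delta_j)}{\epsilon_j}\Big\}\tag{6}$$
to $\mathcal R_T$. Step 3 contributes at most $2T\epsilon_J\le2\sqrt{dT}$.

**Minimax regret.** Put $G=\bar\gamma+d\log(2/\delta)$. Since $\log(2/\delta_j)\le\log(2/\delta)+C(J-j)$, the sum of (6) over $1\le j<J$ is at most
$$C\Big(dD+\sum_j\min\{T\epsilon_j,G/\epsilon_j\}+d\sum_j\frac{J-j}{\epsilon_j}\Big).$$
The first sum is geometric on each side of $\sqrt{G/T}$, so it is at most $4\sqrt{GT}$. If $J>1$, then $\epsilon_J>\frac12\sqrt{d/T}$, so the last term is at most $2d/\epsilon_J\le4\sqrt{dT}$. If $J=1$, both sums are empty.

**Gap-dependent regret.** By (5), epoch $j$ has zero regret unless $4\epsilon_j\ge\Delta_{\min}$. In that case $j\le\ell_*$ and $\log(2/\delta_j)\le\log(8\ell_*^2/\delta)$. Summing the second bound in (6) over these epochs gives the stated expression.

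Step 3 has zero regret unless $2\epsilon_J\ge\Delta_{\min}$. In that case its regret is at most $2T\epsilon_J\le2d/\epsilon_J\le4d/\Delta_{\min}$.

**Expected regret.** In part (b), the minimax calculation with $G=\bar\gamma+d$ bounds the regret before the first failure. If that failure occurs in epoch $j$, every pull from that epoch onward lies in $\mathcal A_{j-1}\subseteq\mathcal X_{4\epsilon_j}$. Failures thus add at most
$$\sum_{j<J}4^{j-J}\cdot4T\epsilon_j\le4T\epsilon_J\le4\sqrt{dT}$$
to the expectation. ∎

## C Proof of the Main Regret Bound

Write $B_s^\top\theta_*=r_su_s$, with $r_s\ge0$ and $\|u_s\|_2=1$. Then $x_s=c_s+B_su_s$ is a best arm of $E_s$, and $v_s=c_s^\top\theta_*+r_s$. The smallest and largest gaps in $E_s$ are
$$\underline\Delta_s=v_*-v_s,\qquad \overline\Delta_s=\underline\Delta_s+2r_s=v_*+v_s-2c_s^\top\theta_*.\tag{7}$$

### C.1 The Value Estimator

Given $\eta>0$, define a cap of $E_s$ and a second point in that cap:
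$$\mathcal K_s=\{x\in E_s:x^\top\theta_*\ge v_s-2\eta\},\qquad x_s'=x_s-\min(1,\eta/r_s)B_su_s.$$
If $r_s\le\eta$, then $\mathcal K_s=E_s$ and $x_s'=c_s$. The following lemma is deterministic.

**Lemma 3.** *Let $\epsilon\le\eta$, $\nu\le c_0\epsilon$ and $\nu\omega\le c_0^2\epsilon\eta$. Assume that $r_s\le\eta$ or $\omega<\eta$. Put $\xi=\hat\theta-\theta_*$ and $\xi'=\hat\theta'-\theta_*$, and suppose that*

1. *$|x^\top\xi|\le\omega$ for all $x\in\mathcal K_s$;*
2. *$|x_s^\top\xi|\le\nu$ and $|x_s'^\top\xi|\le\nu$;*
3. *$|y_s^\top\xi'|\le\nu$ if $y_s\in\mathcal K_s$.*

*Then $|\hat v_s-v_s|\le\eta/64$. If moreover $r_s\ge\eta/8$, then $|\hat v_s-v_s|\le\epsilon/64$.*

*Proof.* We drop the index $s$ except on $x_s$.

**The empirical maximizer lies in the cap.** This is immediate if $r\le\eta$. Otherwise $\omega<\eta$. If $y\notin\mathcal K$, the segment $[x_s,y]$ contains a point $x$ with $(x-x_s)^\top\theta_*=-2\eta$. The choice of $y$ gives $(x-x_s)^\top\hat\theta\ge0$. Assumption 1 gives $(x-x_s)^\top\hat\theta\le-2\eta+2\omega<0$, a contradiction.

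**An identity for the error.** Write $B^\top\hat\theta=R\hat u$ and $y=c+B\hat u$, where $R=\|B^\top\hat\theta\|_2$. Put
$$a=(Bu)^\top\xi,\quad z=u^\top B^\top\hat\theta=r+a,\quad h=R-z,\quad e=x_s^\top\xi,\quad e'=y^\top\xi'.$$
Since $h=(y-x_s)^\top\hat\theta$ and $y\in\mathcal K$, the assumptions give
$$0\le h\le2\omega,\qquad |e|,|e'|\le\nu,\qquad |a|\le2\nu\max(1,r/\eta).$$
We also have $c^\top\xi=e-a$ and $R\,\hat u^\top B^\top\theta_*=rz$. Therefore
$$R\,(y^\top\hat\theta'-c^\top\hat\theta)=rz+Ra+R(e'-e)=z^2+t,\qquad t:=ah+(z+h)(e'-e).$$
Substituting in (4),
$$\hat v-v=e+\sqrt{(z^2+t)_+}-z.$$

**The case $r\ge\eta/8$.** Here $|a|\le16\nu r/\eta\le r/2$. Hence $z\ge r/2\ge\eta/16$ and $|a|/z\le32\nu/\eta$. It follows that
$$|\hat v-v|\le\nu+\frac{|t|}{z}\le3\nu+\frac{128\nu\omega}{\eta}\le(3c_0+128c_0^2)\epsilon\le\epsilon/64.$$

**The case $r<\eta/8$.** Here $|a|\le2\nu$. Hence $|z|-z\le4\nu$ and $|t|\le8\nu\omega+\nu\eta/4+4\nu^2$. It follows that
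$$|\hat v-v|\le5\nu+\sqrt{|t|}\le\Big(5c_0+\sqrt{12c_0^2+c_0/4}\Big)\eta\le\eta/64.\qquad∎$$

### C.2 One Trial

**Lemma 4.** *With probability at least $1-p$, an uninterrupted run of $\mathrm{TRIAL}(n,q,p)$ returns $\hat s$ with $\underline\Delta_{\hat s}\le\epsilon$, every pull has gap at most its charge, and the total charge is at most*
$$C\Big(dD+\frac{q+1}{\epsilon}\Big[\frac{\bar\gamma_{\mathcal E}}\rho+\rho\bar\beta_{\mathcal E}+\rho d\log\frac{q+2}{p}\Big]\Big).$$

*Proof.* **Good event.** The epochs in step 1 all succeed except with probability $p/2$.

Consider a call $\mathrm{MEASURE}(Y,Z,\eta)$, with $\omega=c_0\sqrt{\rho\epsilon\eta}$ and $\nu=c_0\sqrt{\epsilon\eta/\rho}$. Given the past, the points $x_s$ that lie in $Y$ form a fixed transversal of $Y$, and so do the points $x_s'$ that lie in $Y$. Given also $\hat\theta$, the same is true of the points $y_s$ that lie in $Y$, and $\hat\theta'$ is computed from fresh noise.

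Apply (F2) to $Y$ and the first two transversals using $\hat\theta$, and to the third transversal using $\hat\theta'$. By (3), assumptions 1–3 of Lemma 3 then hold for every $s$ with $\mathcal K_s\subseteq Y$, except with probability $4p/(8q+16)$. There are at most $q+2$ calls, so the total failure probability, including step 1, is at most $p$. Assume from now on that nothing fails.

Every call has $\epsilon\le\eta\le\rho\epsilon$. Hence $\nu\le c_0\epsilon$ and $\nu\omega=c_0^2\epsilon\eta$, as Lemma 3 requires.

**Step 3.** Here $\eta=\epsilon_\ell$. By (5), $S_0$ contains an optimal ellipsoid, and every $s\in S_0$ has $\underline\Delta_s\le2\eta$. Thus $\mathcal K_s\subseteq\mathcal X_{4\eta}\subseteq\mathcal A_{\ell-2}$.

If $n\ge q$, then $\eta=\rho\epsilon$ and $\omega=c_0\eta<\eta$. If $n<q$, then $\eta=D\ge r_s$. In either case Lemma 3 applies to every $s\in S_0$.

**Step 4.** We prove by induction that
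$$\{s:\overline\Delta_s\le\epsilon_j\}\subseteq F_j\subseteq\{s:\overline\Delta_s\le2\epsilon_j\}.\tag{8}$$
For $j=\ell-1$ and $j=\ell$ this follows from (5). Suppose it holds up to $j$, and consider the estimates in iteration $j$.

If $s\in F_j$, then $r_s\le\epsilon_j$, so $\mathcal K_s=E_s\subseteq E(F_j)$. Lemma 3 gives $|\hat v_s-v_s|\le\epsilon_j/64$. Also $|c_s^\top(\hat\theta-\theta_*)|\le\nu$, because $x_s'=c_s$.

If $s\in S_0\setminus F_j$, let $\eta$ be the scale of the call that last wrote $\hat v_s$. Since $s$ was not measured again, (8) gives $\overline\Delta_s>\eta/2$. If $r_s\ge\eta/8$, the error of $\hat v_s$ is at most $\epsilon/64$. Otherwise (7) gives $\underline\Delta_s>\eta/4$, and the error is at most $\eta/64\le\underline\Delta_s/16$.

Consequently, for all $s\in S_0$,
$$|\hat v_s-v_s|\le\epsilon_j/64+\underline\Delta_s/16,\qquad\text{and hence}\qquad|\hat v_*-v_*|\le\epsilon_j/64.\tag{9}$$
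By (7), for $s\in F_j$ the statistic defining $F_{j+1}$ is within $\epsilon_j/32+2\nu\le\epsilon_j/4$ of $\overline\Delta_s$. This proves (8) at $j+1$.

At $j=n$, (9) gives $\underline\Delta_{\hat s}\le\epsilon/4+\epsilon/32+\underline\Delta_{\hat s}/16$. Hence $\underline\Delta_{\hat s}\le\epsilon$.

**Charges.** By (5) and (8), each pull has gap at most its charge.

Step 1 makes no pulls unless $\ell\ge2$, in which case $\epsilon_\ell=\rho\epsilon$. By Lemma 2, its charge is at most
$$C\sum_{1\le j<\ell}\Big(d\epsilon_j+\frac{\bar\gamma+d\log(2/p)+d(\ell-j)}{\epsilon_j}\Big)\le C\Big(dD+\frac{\bar\gamma_{\mathcal E}+d\log(2/p)}{\rho\epsilon}\Big).$$

In each call to MEASURE, a level set lies between the two arguments:
$$\mathcal A_{\ell-2}\subseteq\mathcal X_{8\epsilon_\ell}\subseteq\mathcal A_{\ell-3},\qquad E(F_j)\subseteq\mathcal X^\circ_{2\epsilon_j}\subseteq E(F_{j-1}).$$
By Lemma 1, a call at scale $\eta$ is therefore charged at most
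$$Cd\eta+\frac C\epsilon\Big[\frac{\bar\gamma_{\mathcal E}}\rho+\rho\bar\beta_{\mathcal E}+\rho d\log\frac{q+2}p\Big].$$
There are at most $q+2$ calls, and their scales sum to at most $3D$. ∎

### C.3 Proof of Theorem 2

**Good event.** Give each trial its own independent noise, and regard an abandoned trial as a prefix of an uninterrupted one. The failure probabilities of the trials sum to less than $\delta/2$. Assume that the conclusions of Lemma 4 hold for all of them.

**Regret up to selection.** Suppose that $\hat s$ is selected at index $i$. All trials together have regret at most
$$\sum_{i'\le i}\sum_q\frac{W_{i'}}{(q+1)^2}\le4W_i.$$
Moreover $T\underline\Delta_{\hat s}\le W_i$.

**The index of selection.** Fix $q\in\{0,\dots,d\}$. Put $\rho=2^q$ and $\kappa=\Gamma/\rho+\rho\Lambda$, and note that $\kappa\ge\rho d$. For a constant $K\ge3$, let $i$ be least with
$$W_i\ge K(q+1)^2\big(dD+\sqrt{\kappa T}\big).\tag{10}$$
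Then $W_i$ is at most twice the right side of (10), so
$$2^i\le2K(q+1)^2\sqrt\rho\,\sqrt{\kappa/(\rho d)}.$$
Taking logarithms and using $\kappa\ge\rho d$ gives
$$\rho d\,(i+q+1)\le C(q+1)\kappa\log K.$$

Suppose that the algorithm reaches trial $(i,q)$. That trial has $\epsilon>W_i/(2T)$ and $\log((q+2)/p)\le\log(2/\delta)+C(i+q+1)$. By Lemma 4 and (10), its total charge is at most
$$C\Big(dD+\frac{(q+1)^2\kappa T\log K}{W_i}\Big)\le C\Big(\frac1K+\frac{\log K}{K^2}\Big)\frac{W_i}{(q+1)^2}.$$
For a large enough absolute constant $K$, this is within the budget, so the trial finishes. Selection therefore occurs at index $i$ or earlier.

**Regret inside the selected ellipsoid.** The span of $E_{\hat s}$ has dimension $d'\le\min(m+1,d)$. By Theorem 1(a) and Proposition 2, with probability at least $1-\delta/2$ the remaining regret relative to $v_{\hat s}$ is at most
$$C\Big(d'D+\sqrt{\big(d'^2+d'\log(4/\delta)\big)T}\Big)\le C\big(dD+m\sqrt T+\sqrt{\Lambda T}\big).$$
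Adding $5W_i$ proves the first bound of the theorem. For the second, take $q=\lfloor\log_4(\Gamma/\Lambda)\rfloor$. This choice is allowed because $1\le\Gamma/\Lambda\le2d+1$. ∎

## D Lower Bound for Block-Sparse Actions

*Proof of Theorem 3.* We use the following known result. On the unit ball of dimension $m\le2T$, every policy has expected regret at least $m\sqrt T/(16\sqrt3)$ for some parameter of squared norm $m^2/(48T)$ (Lattimore and Szepesvári, 2020, Theorem 24.2). Supporting the parameter on $k$ fixed blocks, and projecting the actions onto them, gives the term $kb\sqrt T$. It remains to prove the other term.

**The prior.** We write $\theta$ for $\theta_*$, and a subscript $j$ denotes a block. Put
$$\sigma^2=\frac{Nb^{3/2}}T,\quad r=\sigma\sqrt b,\quad \alpha=10^{-6},\quad n=\frac{\alpha b}{\sigma^2},\quad X_j=\frac{\|\theta_j\|^2-r^2}{\sigma^2\sqrt{2b}}.$$
For $b_0$ large, the assumption on $T$ gives $2\le n\le T/(32k)$ and $2r\sqrt k\le1$. Define the events
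$$\mathsf{Lo}_j=\{r/2\le\|\theta_j\|\le r\},\qquad \mathsf{Hi}_j=\{X_j\ge0.002,\ \|\theta_j\|\le2r\}.$$

Under the prior $\mathbb P$, the blocks are independent. With probability $k/(8N)$, block $j$ is *high* and is drawn from $\mathcal N(0,\sigma^2I_b)$ conditioned on $\mathsf{Hi}_j$. Otherwise it is *low* and is drawn from the same law conditioned on $\mathsf{Lo}_j$.

The square of $V=V(\theta)$ is the sum of the $k$ largest values of $\|\theta_j\|^2$. Hence $r\sqrt k/2\le V\le2r\sqrt k\le1$.

**Two sources of regret.** If $x\in\mathcal X$ is supported on a set $I$ of $k$ blocks, expanding the squares gives
$$2V\Delta_x\ge\sum_{j\in I}\|Vx_j-\theta_j\|^2+\Big(V^2-\sum_{j\in I}\|\theta_j\|^2\Big).\tag{11}$$
Both parts of the right side are nonnegative. Keeping only the components orthogonal to $\theta_j$ in the first part, we obtain
$$\mathcal R_T\ge\frac{r\sqrt k}4\sum_jZ_j,\qquad Z_j=\sum_{t\le T}\Big(\|x_{t,j}\|^2-\frac{(x_{t,j}^\top\theta_j)^2}{\|\theta_j\|^2}\Big).\tag{12}$$

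Next suppose that at most $k$ blocks are high, and put $\zeta=0.002\,\sigma^2\sqrt{2b}$. Each high block with $\|x_j\|^2\le1/(16k)$ contributes at least $\zeta$ to (11):

- If $j\in I$, then $V\|x_j\|\le r/2$, so $\|Vx_j-\theta_j\|^2\ge r^2/4\ge\zeta$.
- The high blocks outside $I$ can be exchanged for distinct low blocks in $I$. Each exchange increases $\sum_{j\in I}\|\theta_j\|^2$ by at least $\zeta$, and the sum stays at most $V^2$.

Let $\tau_j$ be the largest $t\le T$ with $\sum_{u\le t}\|x_{u,j}\|^2\le n$. Let $H_j$ be the event that $\tau_j=T$ and that at most $k-1$ blocks other than $j$ are high. On $H_j$, at least $T-16kn\ge T/2$ rounds have $\|x_{t,j}\|^2\le1/(16k)$. Therefore
$$\mathcal R_T\ge\frac{T\zeta}{8r\sqrt k}\sum_j\mathbf 1\{H_j\cap\mathsf{Hi}_j\}=\frac{cT\sigma}{\sqrt k}\sum_j\mathbf 1\{H_j\cap\mathsf{Hi}_j\}.\tag{13}$$

**What is learned about one block.** Fix $j$ and write $\tau=\tau_j$. Let $\mathbb Q$ be the law under which $\theta_j$ is an unconditioned $\mathcal N(0,\sigma^2I_b)$ vector and the other blocks keep their prior. Conditioning $\mathbb P$ and $\mathbb Q$ on $\mathsf{Lo}_j$ gives the same law, and likewise for $\mathsf{Hi}_j$. For $b_0$ large, $\mathbb Q(\mathsf{Lo}_j)\ge1/3$.

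Let $\mathcal F_t$ be generated by the other blocks, the policy's random seed and the first $t$ observations. Since $x_{t+1}$ is $\mathcal F_t$-measurable, $\tau$ is a stopping time. Under $\mathbb Q$, the law of $\theta_j$ given $\mathcal F_\tau$ is a Gaussian $\mathcal N(\mu,\Sigma)$ with
$$\sigma^2I\succeq\Sigma=\Big(\sigma^{-2}I+\sum_{t\le\tau}x_{t,j}x_{t,j}^\top\Big)^{-1}\succeq\sigma^2I-\sigma^4\sum_{t\le\tau}x_{t,j}x_{t,j}^\top.$$
Thus $\operatorname{tr}\Sigma\ge(1-\alpha)r^2$, and $\mathbb E_{\mathbb Q}\|\mu\|^2=r^2-\mathbb E_{\mathbb Q}\operatorname{tr}\Sigma\le\alpha r^2$. Conditioning on $\mathcal F_\tau$ gives
$$\mathbb E_{\mathbb Q}\sum_{t\le\tau}(x_{t,j}^\top\theta_j)^2\le n\big(\mathbb E_{\mathbb Q}\|\mu\|^2+\sigma^2\big)\le nr^2(\alpha+1/b).\tag{14}$$

The conditional variance of $\|\theta_j\|^2$ is at least $2\operatorname{tr}(\Sigma^2)\ge2(\operatorname{tr}\Sigma)^2/b$. Since $X_j$ has mean zero and variance one under $\mathbb Q$,
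$$\operatorname{Var}_{\mathbb Q}(X_j\mid\mathcal F_\tau)\ge(1-\alpha)^2,\qquad \mathbb E_{\mathbb Q}\big[\mathbb E_{\mathbb Q}[X_j\mid\mathcal F_\tau]^2\big]\le2\alpha.\tag{15}$$

**Case 1: $\mathbb P(\tau<T\mid\mathsf{Lo}_j)\ge1/2$.** When $\tau<T$, we have $\sum_{t\le\tau}\|x_{t,j}\|^2\ge n-1$. The summands of $Z_j$ are nonnegative, and $\|\theta_j\|\ge r/2$ on $\mathsf{Lo}_j$. By (14),
$$\mathbb E[Z_j\mid\mathsf{Lo}_j]\ge\frac{n-1}2-12n(\alpha+1/b)\ge\frac n8.$$
Since $\mathbb P(\mathsf{Lo}_j)\ge7/8$, we get $\mathbb EZ_j\ge n/10$.

**Case 2: $\mathbb P(\tau=T\mid\mathsf{Lo}_j)>1/2$.** By Markov's inequality, at least $k$ other blocks are high with probability at most $1/8$, independently of block $j$. Hence $\mathbb Q(H_j)\ge\frac13\cdot\frac38=\frac18$.

Since $H_j\in\mathcal F_\tau$, (15) gives
$$\mathbb E_{\mathbb Q}[X_j^2\mathbf 1_{H_j}]\ge1/9,\qquad \big|\mathbb E_{\mathbb Q}[X_j\mathbf 1_{H_j}]\big|\le\sqrt{2\alpha}.$$
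Also $\mathbb E_{\mathbb Q}X_j^4=3+12/b\le15$, so Hölder's inequality gives $\mathbb E_{\mathbb Q}[|X_j|\mathbf 1_{H_j}]\ge1/(27\sqrt{15})$. Writing $(X_j)_+=(|X_j|+X_j)/2$, we find
$$\mathbb E_{\mathbb Q}[(X_j)_+\mathbf 1_{H_j}]\ge0.004.$$
By Cauchy–Schwarz, $\mathbb Q(H_j,\ X_j\ge0.002)\ge0.002^2$. By Chebyshev's inequality, $\mathbb Q(\|\theta_j\|>2r)\le2/(9b)$. For $b_0$ large, it follows that $\mathbb Q(H_j\cap\mathsf{Hi}_j)\ge c$, and therefore
$$\mathbb P(H_j\cap\mathsf{Hi}_j)=\frac k{8N}\,\mathbb Q(H_j\mid\mathsf{Hi}_j)\ge\frac{ck}{8N}.$$

**Conclusion.** One of the two cases holds for at least $N/2$ blocks. Using (12) in the first case and (13) in the second,
$$\mathbb E\mathcal R_T\ge c\sqrt k\,\min\{Nnr,\ T\sigma\}.$$
Since $Nnr=\alpha T\sigma$ and $T\sigma=\sqrt{NT}\,b^{3/4}$, the claimed bound holds on average over the prior. It therefore holds for some parameter with $V\le1$. ∎

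*Proof of Proposition 1.* **Regret.** The set (2) is a union of $M=\binom Nk\le(eN/k)^k$ balls of dimension $m=kb$, and $d=Nb$. Corollary 1 with $D=2$ and $\delta=1/T$ gives the upper bound. Theorem 3 gives the lower bound.

**Width.** Every $\lambda\in\triangle_{\mathcal X}$ has $\operatorname{tr}A(\lambda)\le1$. If its width is finite, then $A(\lambda)$ is invertible and $\operatorname{tr}A(\lambda)^{-1}\ge d^2$. Put $\xi=A(\lambda)^{-1/2}g$. Since $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2$, Hölder's inequality gives $\mathbb E\|\xi\|\ge d/\sqrt3$. Also $V(\xi)\ge\sqrt{k/N}\,\|\xi\|$. Hence $\bar\gamma\ge\gamma(\mathcal X)\ge kNb^2/3$.

**Finite nets.** For $x,x'\in\mathcal X$ and any $\theta$, we have $|(x-x')^\top\theta|\le\sqrt2\,\|x-x'\|\,V(\theta)$. The support function of a $T^{-2}$-net is thus at least $(1-\sqrt2\,T^{-2})V$. This transfers the lower bounds on both the width and the regret.

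For the upper bound, run Algorithm 3 on $\mathcal X$ and pull the nearest net point in place of each requested arm. Each mean changes by at most $\sqrt2\,T^{-2}$, so the two laws of the history have Kullback–Leibler divergence at most $T^{-3}$. By Pinsker's inequality, the expected regret increases by at most a constant. ∎
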